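# Sharp dependence on the regularization parameter in adaptive finite element approximation of sparse optimal control with the integral fractional Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the weighted residual estimator for sparse optimal control of $(-\Delta)^{\alpha/2}$, $0<\alpha<2$, depends on the regularization parameter $\gamma$. We use variational discretization with linear elements on bisection meshes of a Lipschitz polytope in two or three dimensions. The sparsity weight $\beta$ and the control bounds are fixed, and the data range over a fixed, sufficiently large ball of $L^\infty$. On meshes of size at most $h$, the best reliability constant for the energy error of the state and adjoint state has exact order $1+\min\{\gamma^{-1/2},h^{\alpha/2}\gamma^{-3/4}\}$. Uniformly in $\gamma$ and the mesh, this error is bounded by the cube root of the estimator when the estimator is small, and by no higher power. If the adjoint state crosses the levels $\pm\beta$ transversally, the best constant over all meshes is bounded for $\alpha>1$, logarithmic for $\alpha=1$, and of exact order $\gamma^{-\min\{1-\alpha,1/2\}}$ for $\alpha<1$. The lower bounds come from explicit examples whose data depend on $\gamma$ and on the mesh. For small bulk parameters, the adaptive algorithm converges at the optimal rate with constants independent of $\gamma$ once the initial mesh size $h_0$ makes $h_0^{\alpha/2}\gamma^{-3/4}$ small.

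**Keywords.** adaptive finite element; sparse control; fractional Laplacian; a posteriori error estimate; regularization parameter; lower bound

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope, and let $0<\alpha<2$, $\beta>0$, $a<0<b$ and $0<\gamma\le1$. We study the problem

$$\min_{a\le u\le b}\ J(u):=\frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\gamma2\|u\|^2_{L^2(\Omega)}+\beta\|u\|_{L^1(\Omega)}\tag{1.1}$$

subject to

$$(-\Delta)^{\alpha/2}y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ in }\mathbb R^d\setminus\Omega.\tag{1.2}$$

The data belong to $\mathcal D_M=\{(f,y_d):\|f\|_\infty\le M,\ \|y_d\|_\infty\le M\}$. For the lower bounds, $M$ must exceed a constant that does not depend on $\gamma$ or the mesh.

Elliptic control with an $L^1$ cost was analyzed in [14, 16], and residual estimators for it were studied in [16, 1]. Wang, Wang and Zhou [17] treated (1.1)–(1.2) by combining variational discretization [12] with the weighted residual estimator of [8]. They established reliability and optimal rates for a sufficiently fine initial mesh.

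Their fineness condition involves $\gamma$. The proof of [17, Theorem 4.1] absorbs a term with the factor $\Theta(h)/\gamma$, where $\Theta(h)$ is the worst energy error for $L^2$ loads of norm one. With the known bounds for $\Theta$, this requires $h_0^{\min\{\alpha,1\}/2}\lesssim\gamma$ up to logarithms. Their experiments nevertheless behave well down to $\gamma=10^{-4}$. We ask how far the dependence on $\gamma$ can be reduced.

Write $\mathcal E$ for the estimator and $\mathrm{err}$ for the energy error of the state and adjoint state. Write $\mathrm{Err}$ for the error that also includes the control and the subgradient in $L^2$. Our results are as follows.

- **The mesh condition** (Theorems 4.1 and 6.1). Taking suprema over $\mathcal D_M$ and over meshes of size at most $h\le1$,
$$\sup\frac{\mathrm{err}}{\mathcal E}\simeq1+\min\Big\{\gamma^{-1/2},\frac{h^{\alpha/2}}{\gamma^{3/4}}\Big\},\qquad \sup\frac{\mathrm{Err}}{\mathcal E}\simeq1+\min\Big\{\gamma^{-3/4},\frac{h^{\alpha/2}}{\gamma}\Big\}.$$
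So the estimator controls $\mathrm{err}$ uniformly in $\gamma$ exactly when $h\lesssim\gamma^{3/(2\alpha)}$. For $\alpha=3/2$ this is $h\lesssim\gamma$, in place of $h\lesssim\gamma^2$. If $\alpha<2-d/6$, the threshold is sharp even on uniform meshes.

- **No mesh condition** (Theorems 4.1 and 6.2). The bound $\mathrm{err}\lesssim\mathcal E^{1/3}+\mathcal E$ holds uniformly in $\gamma$, and the exponent $1/3$ cannot be increased.

- **A transition at $\alpha=1$** (Theorems 4.2 and 6.3). If the adjoint state is transversal in the sense of Section 3, with a fixed and sufficiently large constant, then the supremum of $\mathrm{err}/\mathcal E$ over these data and all meshes has exact order
$$K_\alpha(\gamma)=\begin{cases}1,&1<\alpha<2,\\ 1+|\log\gamma|,&\alpha=1,\\ \gamma^{-\min\{1-\alpha,\,1/2\}},&0<\alpha<1.\end{cases}\tag{1.3}$$

- **The adaptive algorithm** (Theorem 5.1). For a small bulk parameter and small $h_0^{\alpha/2}\gamma^{-3/4}$, linear convergence and optimal rates hold with constants independent of $\gamma$.

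The closest earlier work is that of Gaspoz, Kreuzer, Veeser and Wollner [9, 10]. In an abstract setting, and in norms rescaled by $\gamma$, they prove a priori and a posteriori bounds whose constants grow as $\gamma\to0$, and they show that refinement counters this growth. A matrix example in [9] shows that their inf-sup bound is sharp. Reliability without a fineness condition goes back to [13], and our mesh-independent bound $\gamma^{-1/2}$ is of this known type. Our contribution is the joint dependence on $h$ and $\gamma$, the transition at $\alpha=1$, and matching lower bounds on actual finite element meshes.

The exponent $3/4$ is attained through the kink in the projection formula. A residual that oscillates on the scale of the mesh is invisible to the discrete problem. The kink turns it into a control with nonzero local mean, which affects the state on the larger scale $\gamma^{1/(2\alpha)}$.

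Section 2 collects facts about the fractional Laplacian and the meshes. Section 3 treats the optimality system. Section 4 proves the upper bounds, and Section 5 applies them to the adaptive algorithm. Section 6 constructs the examples.

## 2. Preliminaries

Put $s=\alpha/2$, $A=(-\Delta)^s$ and $V=\widetilde H^s(\Omega)$, with energy inner product $\langle\cdot,\cdot\rangle_V$. The $L^2(\Omega)$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. Functions on $\Omega$ are extended by zero. The solution operator $S$ is defined by $\langle Sw,v\rangle_V=(w,v)$ for all $v\in V$. Constants may depend on $\Omega,\alpha,\beta,a,b,M$, on the coarsest mesh, and on the transversality constant where it occurs. They never depend on $\gamma$ or $h$.

Let $\mathcal Iw=k*w$ be the Riesz potential, where $k=c_{d,\alpha}|x|^{\alpha-d}$ satisfies $Ak=\delta_0$. The Green function of $\Omega$ is nonnegative and equals $k$ minus an average of $k$ over $\mathbb R^d\setminus\Omega$ [2]. Hence, for bounded $w$,

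$$|Sw|\le \mathcal I|w|,\qquad |Sw-\mathcal Iw|\le\sup_{\mathbb R^d\setminus\Omega}|\mathcal Iw|\qquad\text{in }\Omega.\tag{2.1}$$

Since $\Omega$ is Lipschitz, $S1$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$.

Let $\mathbb T$ be the set of conforming newest vertex bisection refinements of a mesh $\mathcal T_*$ that satisfies the matching condition of [15]. We write $h_K=\operatorname{diam}K$, and $h$ denotes an upper bound for $h_{\mathcal T}=\max_K h_K$. The space $V_{\mathcal T}\subset V$ consists of the continuous piecewise linear functions, and $\operatorname{dist}_{\mathcal T}(v)$ is the distance from $v$ to $V_{\mathcal T}$ in $V$.

Quasi-interpolation gives $\operatorname{dist}_{\mathcal T}(v)\lesssim h^{\vartheta-s}\|v\|_{H^\vartheta(\mathbb R^d)}$ for $v$ supported in $\overline\Omega$ and $s\le\vartheta<2$. By [4], $S$ maps $L^2(\Omega)$ boundedly into $H^\vartheta(\mathbb R^d)$ for every $\vartheta<s+\min\{s,1/2\}$. The choice $\vartheta=3s/2$ yields

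$$\operatorname{dist}_{\mathcal T}(Sw)\lesssim h^{s/2}\|w\|.\tag{2.2}$$

**Lemma 2.1.** There is $c_0>0$ such that, for every 1-Lipschitz function $\ell:\overline\Omega\to(0,1]$, some $\mathcal T\in\mathbb T$ satisfies $c_0\ell(x)\le h_K\le\ell(x)$ whenever $x\in K\in\mathcal T$.

*Proof.* Refine elements with $h_K>\min_K\ell$ until none is left. By [15, Section 5], every element $K'$ created when $K$ is marked satisfies $h_K+\operatorname{dist}(K,K')\lesssim h_{K'}$. Therefore $\ell\lesssim h_{K'}$ on $K'$, which also shows that the process terminates. Elements of $\mathcal T_*$ have $h_K\gtrsim1\ge\ell$. ∎

We call such a mesh an $\ell$-mesh. After decreasing $c_0$, every uniform refinement of $\mathcal T_*$ with $h_{\mathcal T}\le1$ is an $\ell$-mesh for $\ell\equiv h_{\mathcal T}$.

Fix a radial function $\psi\in C_c^\infty(B(0,1))$ with $0\le\psi\le\psi(0)=1$. Put $\varphi_0=\mathcal I(-\Delta\psi)=(-\Delta)^{1-s}\psi$. The singular integral for $(-\Delta)^{1-s}$ shows that $\varphi_0$ is smooth and

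$$\varphi_0(0)>0,\qquad -\varphi_0(x)\simeq|x|^{\alpha-d-2}\quad\text{for }|x|\ge2.\tag{2.3}$$

For an element $K$ with incenter $x_K$, let $\varrho_K=\varepsilon_0h_K$, where $\varepsilon_0$ is so small that $B(x_K,4\varrho_K)\subset K$. Define

$$g_K(x)=-\varrho_K^{-\alpha}(\Delta\psi)\Big(\frac{x-x_K}{\varrho_K}\Big),\qquad\text{so that}\qquad \mathcal Ig_K(x)=\varphi_0\Big(\frac{x-x_K}{\varrho_K}\Big).$$

The function $g_K$ is orthogonal to all affine functions on $K$.

**Lemma 2.2.** Fix $\varepsilon_0$ sufficiently small. Let $\mathcal F$ be a set of $n$ elements with $c_0h\le h_K\le h$, all contained in a fixed compact subset of $\Omega$, and let $g_{\mathcal F}=\sum_{K\in\mathcal F}g_K$. Then:

1. $\|g_{\mathcal F}\|_\infty\lesssim h^{-\alpha}$, $\|g_{\mathcal F}\|^2\simeq nh^{d-2\alpha}$ and $\|Sg_{\mathcal F}\|_V^2\gtrsim nh^{d-\alpha}$.
2. $\|Sg_{\mathcal F}\|_\infty\lesssim1$ and $\|Sg_{\mathcal F}\|^2\lesssim nh^d$.
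3. $Sg_{\mathcal F}\ge\varphi_0(0)/2-Ch^{2-\alpha}$ on balls $B(x_K,c_1h)\subset K$, $K\in\mathcal F$, for a fixed $c_1>0$.
4. $|Sg_{\mathcal F}|\lesssim(h/R)^{2-\alpha}$ at distance at least $R\in[h,1]$ from the elements of $\mathcal F$.

*Proof.* The first two estimates follow by scaling. Interpolation between $L^2$ and $H^1$ gives $\|g_{\mathcal F}\|_V\lesssim h^{-s}\|g_{\mathcal F}\|$. Together with $\|g_{\mathcal F}\|^2\le\|Sg_{\mathcal F}\|_V\|g_{\mathcal F}\|_V$, this proves the third.

The incenters are separated by a multiple of $h$ that does not depend on $\varepsilon_0$, and $d+2-\alpha>d$. Summing (2.3) gives $|\mathcal Ig_{\mathcal F}|\lesssim1$, $\|\mathcal Ig_{\mathcal F}\|_{L^1}\lesssim nh^d$, and the bound in (4) for $\mathcal Ig_{\mathcal F}$. Near $x_K$, the other elements contribute $O(\varepsilon_0^{d+2-\alpha})$, so $\mathcal Ig_{\mathcal F}\ge\varphi_0(0)/2$ on $B(x_K,c_1h)$. Outside $\Omega$ we have $|\mathcal Ig_{\mathcal F}|\lesssim nh^{d+2-\alpha}\lesssim h^{2-\alpha}$. Now apply (2.1). ∎

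## 3. Optimal control problem

Let $\Psi(t)$ be the minimizer of $w\mapsto tw+\frac\gamma2w^2+\beta|w|$ on $[a,b]$, and let $\Pi$ be the projection onto $[-1,1]$. The optimality system of (1.1)–(1.2) is [17, Section 3]

$$y=S(f+u),\qquad p=S(y-y_d),\qquad u=\Psi(p),\qquad \lambda=\Pi(-p/\beta).\tag{3.1}$$

The continuous function $\Psi$ vanishes on $[-\beta,\beta]$. It has slope $-1/\gamma$ on

$$N_\gamma=[-\beta-\gamma b,-\beta]\cup[\beta,\beta-\gamma a]$$

and slope zero elsewhere.

**Lemma 3.1.** If $e=\Psi(t)-\Psi(t')$, then
$$(t'-t)e\ge\gamma e^2+\max\{\operatorname{dist}(t,N_\gamma),\operatorname{dist}(t',N_\gamma)\}\,|e|.$$

*Proof.* Suppose $e\ne0$. Then $t'-t$ has the sign of $e$. The interval between $t$ and $t'$ meets $N_\gamma$ in a set of length $\gamma|e|$. It also contains a segment outside $N_\gamma$ that joins either endpoint to $N_\gamma$. ∎

For data in $\mathcal D_M$, the function $y-y_d$ is bounded independently of $\gamma$, so $|p|\lesssim S1$. Hence there is a fixed compact set $\Omega_0\subset\Omega$ such that

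$$|p|\le\beta/2\quad\text{in }\Omega\setminus\Omega_0.\tag{3.2}$$

Thus sparsity keeps the control away from the boundary, and for interior loads (2.2) can be improved.

**Lemma 3.2.** If $w\in L^2(\Omega)$ is supported in a fixed compact subset of $\Omega$, then
$$\operatorname{dist}_{\mathcal T}(Sw)\lesssim h^s\|w\|+h^{s/2}\|Sw\|.$$

*Proof.* Multiply $k$ by a smooth cutoff that equals one near the origin, and call the result $k_1$. Choose the support so small that $v=k_1*w$ is compactly supported in $\Omega$.

We have $Ak_1=\delta_0-k_2$, where $k_2=A(k-k_1)$ is smooth. At infinity, $k_2=-Ak_1=O(|x|^{-d-\alpha})$, so $k_2\in L^1(\mathbb R^d)$. Consequently
$$\|v\|_{H^\alpha(\mathbb R^d)}\lesssim\|w\|,\qquad Sw=v+S(k_2*w).$$

Let $\chi\in C_c^\infty(\Omega)$ equal one on the given compact set. For $x\in\Omega$,
$$|(k_2*w)(x)|=\big|\big(Sw,A[\chi\,k_2(x-\cdot)]\big)\big|\lesssim\|Sw\|.$$
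Apply the quasi-interpolation estimate to $v$, and (2.2) to $S(k_2*w)$. ∎

We call a function $q$ **$\Gamma$-transversal** if $\Omega$ is covered by at most $\Gamma$ Borel sets $\Omega_i$, each with a direction $\mathbf n_i$, such that

$$\operatorname{length}\{x\in l\cap\Omega_i:\ \big||q(x)|-\beta\big|\le\tau\}\le\Gamma\tau\tag{3.3}$$

for every line $l$ parallel to $\mathbf n_i$ and every $\tau\ge\gamma$. This is a version along lines of the measure condition in [16, 7].

Suppose $q\in C^1(\Omega)\cap C(\overline\Omega)$ vanishes on $\partial\Omega$ and $\nabla q\ne0$ on $\{|q|=\beta\}$. Then (3.3) holds for all $\tau>0$: cover $\{|q|=\beta\}$ by finitely many balls on which a directional derivative is bounded below. Changing $q$ by at most $\gamma$ in the maximum norm at most doubles $\Gamma$.

**Lemma 3.3.** Let $q$ be $\Gamma$-transversal, let $|e|\le b-a$, and put $G=\int_\Omega\big(\gamma e^2+\operatorname{dist}(q,N_\gamma)|e|\big)$. Then
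$$\|Se\|_V^2\lesssim G\ \ (\alpha>1),\qquad \|Se\|_V^2\lesssim(1+|\log\gamma|)G\ \ (\alpha=1),\qquad \|Se\|_V^2\lesssim\gamma^{\alpha-1}G\ \ (\alpha<1).$$

*Proof.* Fix $i$ and a line $l$ parallel to $\mathbf n_i$. Let $G_l$ be the integral that defines $G$, taken over $l\cap\Omega_i$. On this set, $\|e\|_{L^2}^2\le G_l/\gamma$.

Put $\tau=\max\{2(1+b-a)\gamma,\,G_l^{1/2}\}$. Where $||q|-\beta|>\tau$ we have $\operatorname{dist}(q,N_\gamma)\ge\tau/2$, so this part contributes at most $2G_l^{1/2}$ to $\|e\|_{L^1}$. By (3.3), the remaining part contributes at most
$$\min\{(b-a)\Gamma\tau,\ (\Gamma\tau G_l/\gamma)^{1/2}\}\lesssim G_l^{1/2}.$$
Hölder's inequality then gives, uniformly for $2\le\nu\le\infty$ with conjugate exponent $\nu'$,
$$\|e\|_{L^{\nu'}(l\cap\Omega_i)}\lesssim\gamma^{-1/\nu}G_l^{1/2}.$$

Let $C_\nu$ be the norm of the embedding $H^s(\mathbb R)\subset L^\nu(\mathbb R)$, and put $z=Se$. By Plancherel's theorem, the integral of $\|z\|_{H^s(l)}^2$ over all parallel lines is at most $C\|z\|_V^2$. Therefore
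$$\|z\|_V^2=(e,z)\lesssim C_\nu\gamma^{-1/\nu}G^{1/2}\|z\|_V.$$
Take $\nu=\infty$ for $\alpha>1$ and $\nu=2/(1-\alpha)$ for $\alpha<1$. For $\alpha=1$, take $\nu=2+|\log\gamma|$ and use $C_\nu\lesssim\nu^{1/2}$. ∎

## 4. Finite element approximation and a posteriori error estimates

The discrete solution is the unique pair $y_{\mathcal T},p_{\mathcal T}\in V_{\mathcal T}$ such that, with $u_{\mathcal T}=\Psi(p_{\mathcal T})$,

$$\langle y_{\mathcal T},v\rangle_V=(f+u_{\mathcal T},v),\qquad \langle p_{\mathcal T},v\rangle_V=(y_{\mathcal T}-y_d,v)\qquad\forall v\in V_{\mathcal T}.\tag{4.1}$$

We put $\lambda_{\mathcal T}=\Pi(-p_{\mathcal T}/\beta)$ and define the errors by
$$\mathrm{err}^2=\|y-y_{\mathcal T}\|_V^2+\|p-p_{\mathcal T}\|_V^2,\qquad \mathrm{Err}^2=\mathrm{err}^2+\|u-u_{\mathcal T}\|^2+\|\lambda-\lambda_{\mathcal T}\|^2.$$

Let $\omega$ be the distance to the mesh skeleton. On an element $K$, the weight $\widetilde h^s$ equals $|K|^{s/d}$ for $\alpha\le1$ and $|K|^{1/(2d)}\omega^{s-1/2}$ for $\alpha>1$. In both cases $\widetilde h^s\lesssim h_K^s$. The estimator of [17] is given by

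$$\mathcal E(K)^2=\|\widetilde h^s(f+u_{\mathcal T}-Ay_{\mathcal T})\|_{L^2(K)}^2+\|\widetilde h^s(y_{\mathcal T}-y_d-Ap_{\mathcal T})\|_{L^2(K)}^2.$$

We write $\mathcal E(\mathcal U)^2=\sum_{K\in\mathcal U}\mathcal E(K)^2$ and $\mathcal E=\mathcal E(\mathcal T)$. Let $R_{\mathcal T}$ be the Ritz projection. By [8, Theorems 2.3 and 2.7], for $F\in L^2(\Omega)$ and $v\in V_{\mathcal T}$,

$$\|SF-R_{\mathcal T}SF\|_V\lesssim\|\widetilde h^s(F-AR_{\mathcal T}SF)\|,\qquad \|\widetilde h^sAv\|\lesssim\|v\|_V.\tag{4.2}$$

Introduce
$$\xi_y=S(f+u_{\mathcal T})-y_{\mathcal T},\qquad \xi_p=S(y_{\mathcal T}-y_d)-p_{\mathcal T},\qquad e=u-u_{\mathcal T},\qquad z=Se.$$
Both $\xi_y$ and $\xi_p$ are $V$-orthogonal to $V_{\mathcal T}$. From (4.2), and from (2.2) by duality,

$$\|\xi_y\|_V+\|\xi_p\|_V\lesssim\mathcal E,\qquad\|\xi_y\|\lesssim h^{s/2}\mathcal E.\tag{4.3}$$

Since $y-y_{\mathcal T}=z+\xi_y$ and $p-p_{\mathcal T}=S(z+\xi_y)+\xi_p$, we have

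$$\mathrm{err}\lesssim\|z\|_V+\mathcal E,\qquad \mathrm{Err}\lesssim\mathrm{err}+\|e\|.\tag{4.4}$$

**Lemma 4.1.** Put $D=(p_{\mathcal T}-p,e)+\|z\|^2$ and $X=h^s\gamma^{-1/2}+h^{s/2}$. For $q=p$ and for $q=p_{\mathcal T}$,

$$\gamma\|e\|^2+\int_\Omega\operatorname{dist}(q,N_\gamma)|e|+\|z\|^2\le D\lesssim\mathcal E\|z\|_V,\qquad \|z\|_V^2\le\gamma^{-1/2}D.\tag{4.5}$$

For data in $\mathcal D_M$ we also have

$$D\lesssim X^2\mathcal E^2,\qquad\operatorname{dist}_{\mathcal T}(z)\lesssim X^2\mathcal E.\tag{4.6}$$

*Proof.* The lower bound for $D$ follows from Lemma 3.1. Inserting the expression for $p-p_{\mathcal T}$ gives
$$D=-(\xi_y,z)-\langle\xi_p,z\rangle_V.$$
Together with (4.3) and $\|z\|_V^2=(e,z)\le\|e\|\|z\|$, this proves (4.5).

Split $e=e_1+e_2$, where $e_1=e\mathbf 1_{\Omega_0}$. By (3.2), (4.5) and $|e|\le b-a$, we have $\|e_2\|^2\lesssim D$. Hence $\|Se_1\|\lesssim D^{1/2}$. Lemma 3.2 and (2.2) give $\operatorname{dist}_{\mathcal T}(z)\lesssim XD^{1/2}$. By the orthogonality of $\xi_p$,
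$$D\lesssim\mathcal E\big(h^{s/2}\|z\|+\operatorname{dist}_{\mathcal T}(z)\big)\lesssim\mathcal EXD^{1/2},$$
and (4.6) follows. ∎

### 4.1. Reliability for general data

**Theorem 4.1.** For all data in $\mathcal D_M$ and all $\mathcal T\in\mathbb T$ with $h_{\mathcal T}\le h$,

$$\mathrm{err}\lesssim\big(1+\min\{\gamma^{-1/2},h^{\alpha/2}\gamma^{-3/4}\}\big)\mathcal E,\tag{4.7}$$
$$\mathrm{Err}\lesssim\big(1+\min\{\gamma^{-3/4},h^{\alpha/2}\gamma^{-1}\}\big)\mathcal E,\tag{4.8}$$
$$\mathrm{err}\lesssim\mathcal E^{1/3}+\mathcal E.\tag{4.9}$$

*Proof.* From (4.5) we get $\|z\|_V\lesssim\gamma^{-1/2}\mathcal E$, and then $\|e\|\lesssim\gamma^{-3/4}\mathcal E$. Put $\Lambda=h^s\gamma^{-3/4}$. From (4.5) and (4.6),

$$\|z\|_V\lesssim\gamma^{-1/4}X\mathcal E\le(\Lambda+\Lambda^{1/2})\mathcal E,\qquad \|e\|\lesssim\gamma^{-1/2}X\mathcal E=\Big(\frac{h^s}\gamma+\Big(\frac{h^s}\gamma\Big)^{1/2}\Big)\mathcal E.\tag{4.10}$$

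With (4.4), this proves (4.7) and (4.8). Finally, $\|e\|\lesssim1$ gives $\|z\|_V^4\le\|e\|^2\|z\|^2\lesssim D\lesssim\mathcal E\|z\|_V$, which proves (4.9). ∎

### 4.2. Reliability under transversality

**Theorem 4.2.** If $p$ or $p_{\mathcal T}$ is $\Gamma$-transversal, then $\mathrm{err}\lesssim K_\alpha(\gamma)\,\mathcal E$ on every mesh $\mathcal T\in\mathbb T$, with $K_\alpha$ as in (1.3).

*Proof.* In Lemma 3.3 we have $G\le D$ by (4.5). For $\alpha<1$ we may also use $\|z\|_V^2\le\gamma^{-1/2}D$. In all cases,
$$\|z\|_V^2\lesssim K_\alpha(\gamma)D\lesssim K_\alpha(\gamma)\,\mathcal E\|z\|_V,$$
and (4.4) completes the proof. ∎

**Remark 4.1.** The only experiment in [17] that reports true errors for several values of $\gamma$ has $\alpha=3/2$ and a transversal adjoint state. Its behavior agrees with Theorem 4.2, although its domain is a disc and not a polygon.

## 5. AFEMs and convergence analysis

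The algorithm of [17] starts from a mesh $\mathcal T_0\in\mathbb T$ of size $h_0$. At step $j$ it solves (4.1), here exactly. It then selects a set $\mathcal M_j$ of minimal cardinality with $\mathcal E_j(\mathcal M_j)^2\ge\theta\mathcal E_j^2$ and refines this set by bisection.

Let $\eta_{\mathcal T}$ be the weighted residual estimator of the pair $(R_{\mathcal T}y,R_{\mathcal T}p)$, formed with the fixed loads $f+u$ and $y-y_d$. Put
$$\mathbb A_t=\sup_{N\ge0}\,(N+1)^t\min\{\eta_{\mathcal T}:\ \#\mathcal T-\#\mathcal T_*\le N\}.$$
By [8, Proposition 3.1], $\eta$ satisfies the axioms of adaptivity with constants that depend only on $\Omega$, $\alpha$ and $\mathcal T_*$. We use two consequences from [6, Section 4].

- **(a)** If the marked sets satisfy Dörfler's criterion for $\eta$ with a fixed positive parameter, then $\eta_{j+n}\lesssim q^n\eta_j$ for a fixed $q<1$.
- **(b)** There is $\theta_*>0$ such that, for $\theta'<\theta_*$, every mesh contains a set $\mathcal R$ with $\eta(\mathcal R)^2\ge\theta'\eta^2$ and $\#\mathcal R\lesssim(\mathbb A_t/\eta)^{1/t}$.

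The following proof uses the perturbation argument of [11].

**Theorem 5.1.** Let $0<\theta<\theta_*$. There are $\kappa_0>0$ and $q<1$ such that, if $h_0^{\alpha/2}\le\kappa_0\gamma^{3/4}$, then for all data in $\mathcal D_M$ and all $t>0$ with $\mathbb A_t<\infty$,
$$\mathrm{err}_{j+n}\lesssim\mathcal E_{j+n}\lesssim q^n\mathcal E_j,\qquad\#\mathcal T_j\lesssim\#\mathcal T_0+(\mathbb A_t/\mathcal E_j)^{1/t}.$$
The constants may depend on $\theta$ and $t$, but not on $\gamma$.

*Proof.* Take $\kappa_0\le1$. The first inequality is (4.7). Next,
$$R_{\mathcal T}y-y_{\mathcal T}=R_{\mathcal T}z,\qquad R_{\mathcal T}p-p_{\mathcal T}=R_{\mathcal T}S(y-y_{\mathcal T}),\qquad\|y-y_{\mathcal T}\|\lesssim X\mathcal E.$$
By (4.2), (4.10) and $h_0^s\le\gamma^{1/4}$, every subset $\mathcal U$ of a generated mesh satisfies
$$|\mathcal E(\mathcal U)-\eta(\mathcal U)|\lesssim h_0^s\|e\|+\|z\|_V+\|y-y_{\mathcal T}\|\lesssim\gamma^{-1/4}X\mathcal E\lesssim\kappa_0^{1/2}\mathcal E.$$

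Fix $\theta'\in(\theta,\theta_*)$ and choose $\kappa_0$ small. Then $\mathcal E\simeq\eta$, and $\mathcal M_j$ satisfies the criterion for $\eta$ with parameter $\theta/2$. So (a) gives linear convergence.

The set $\mathcal R$ in (b) satisfies the criterion for $\mathcal E$ with parameter $\theta$. Hence $\#\mathcal M_j\lesssim(\mathbb A_t/\mathcal E_j)^{1/t}$. The mesh $\mathcal T_0$ arises from $\mathcal T_*$ by marking at most $\#\mathcal T_0$ elements in total, so the closure estimate of [15] gives
$$\#\mathcal T_j\lesssim\#\mathcal T_0+\sum_{i<j}\#\mathcal M_i.$$
Linear convergence bounds the sum by a geometric series. ∎

Theorem 6.1 below shows that the mesh condition is necessary, up to a constant, for the first inequality. We do not claim that it is necessary for the decay of the estimator alone.

## 6. Examples and lower bounds

### 6.1. Data with a prescribed discrete solution

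Assume $0\in\Omega$ and write $x=(x',x_d)$. Fix a small ball $B=B(0,R_0)$ with $\overline{2B}\subset\Omega$. Each example uses a profile $\bar p\in C_c^\infty(\Omega)$ that is affine on $2B$. The profiles are uniformly bounded in $C^2$ and supported in a fixed compact set. Put
$$M_0=b-a+2+\sup_{\bar p}\|A\bar p\|_\infty,$$
and assume $M\ge M_0$ from now on.

Given a 1-Lipschitz function $\ell_0$ with $0<\ell_0\le h\le R_0$, and a number $0<H\le h$, let $\mathcal T$ be an $\ell$-mesh for
$$\ell=\min\{\ell_0,\ H+\operatorname{dist}(\cdot,\Omega\setminus2B)\}.$$
Let $p_{\mathcal T}$ be the nodal interpolant of $\bar p$. On $B$ we have $\ell=\ell_0$ and $p_{\mathcal T}=\bar p$.

Let $P$ be the elementwise $L^2$ projection onto affine functions, and put $\rho=A(\bar p-p_{\mathcal T})$. Given $g$ with $Pg=0$ and $\|g\|_\infty\le1$, define

$$f=-\Psi(p_{\mathcal T}),\qquad y_d=-A\bar p+P\rho+g.\tag{6.1}$$

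**Lemma 6.1.** For small $H$, the data (6.1) belong to $\mathcal D_{M_0}$, and the discrete solution is $(0,p_{\mathcal T})$. Moreover $y=z$ and $\xi_p=\xi_0-Sg$, where $\xi_0$ is $V$-orthogonal to $V_{\mathcal T}$. With $\eta_*=h^sH^{2-\alpha}$,

$$\|\xi_0\|_V\lesssim\eta_*,\qquad\|Sg\|_V\lesssim\|\widetilde h^sg\|,\qquad\mathcal E\lesssim\eta_*+\|\widetilde h^sg\|.\tag{6.2}$$

*Proof.* The function $w=\bar p-p_{\mathcal T}$ satisfies $|w|\lesssim H^2$, and $|\nabla w|\lesssim\min\{H,h_{K'}\}$ on each element $K'$. It is smooth inside the elements, with bounded Hessian. An element within distance $t$ of $x\in K$ has diameter at most $C(h_K+t)$. Writing $m_K=\min\{H,h_K\}$, we obtain
$$|2w(x)-w(x+\zeta)-w(x-\zeta)|\lesssim\min\{|\zeta|^2,H^2\}+m_K|\zeta|\,\mathbf 1_{\{\omega(x)\le|\zeta|\le H\}}.$$

Fix $\tau$ with $(\alpha-1)_+<\tau<\max\{\alpha,1\}/2$. Integration against $|\zeta|^{-d-\alpha}$ gives
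$$|\rho(x)|\lesssim H^{2-\alpha}\big(h_K/\omega(x)\big)^\tau.$$
By the choice of $\tau$, this implies $\|P\rho\|_\infty\lesssim H^{2-\alpha}$ and $\|\widetilde h^s(\rho-P\rho)\|\lesssim\eta_*$. In particular the data lie in $\mathcal D_{M_0}$.

For the pair $(0,p_{\mathcal T})$, the state residual vanishes and the adjoint residual is $\rho-P\rho-g$. The latter is orthogonal to $V_{\mathcal T}$, so (4.1) holds. Let $\xi_0$ be the value of $\xi_p$ for $g=0$. The bounds (6.2) now follow from (4.2), since $R_{\mathcal T}Sg=0$. ∎

**Lemma 6.2.** Let $v$ vanish outside a subset of $B$ on which $0\le u_{\mathcal T}<b$ and $0\le u_{\mathcal T}+v\le b$. Put $Q(v)=\gamma\|v\|^2+\|Sv\|^2$. Then

$$(Sg,e)\ge(Sg,v)-\int_\Omega(p_{\mathcal T}+\beta)_+v-Q(v)-CX^2\eta_*(\eta_*+\mathcal E).\tag{6.3}$$

*Proof.* Put $\Phi(w)=p_{\mathcal T}w+\frac\gamma2w^2+\beta|w|$. Since $f=-u_{\mathcal T}$, every admissible control $w$ satisfies
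$$J(w)-J(u_{\mathcal T})=\tfrac12\|S(w-u_{\mathcal T})\|^2+(\xi_p,w-u_{\mathcal T})+\int_\Omega\big(\Phi(w)-\Phi(u_{\mathcal T})\big).$$

For $w=u$ the right side is at least $(\xi_p,e)$, because $u_{\mathcal T}$ minimizes $\Phi$ pointwise. For $w=u_{\mathcal T}+v$ it equals
$$\tfrac12Q(v)+(\xi_p,v)+\int_\Omega(p_{\mathcal T}+\beta)_+v.$$

Now use $J(u)\le J(u_{\mathcal T}+v)$ and $\xi_p=\xi_0-Sg$. By orthogonality, (4.6) and Lemma 3.2,
$$|(\xi_0,e)|\lesssim\eta_*X^2\mathcal E,\qquad|(\xi_0,v)|\lesssim\eta_*XQ(v)^{1/2}.$$
Young's inequality gives (6.3). ∎

We record one elementary case. Take $f=0$ and $y_d=\varepsilon g_K$ for a single interior element $K$ and small $\varepsilon$. The discrete solution is zero, while $u=y=0$ and $p=-\varepsilon Sg_K$. Lemma 2.2(1) gives $\mathrm{err}\gtrsim\mathcal E$. This works on arbitrarily fine meshes, and $p$ is transversal because $|p|\le\beta/2$. In the proofs below we may therefore assume that $\gamma$ is small. We write

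$$r=\gamma^{1/(2\alpha)},\qquad\text{so that}\qquad r^s=\gamma^{1/4}.$$

### 6.2. Sharpness of the mesh condition

**Theorem 6.1.** For all $\gamma,h\in(0,1]$ there are data in $\mathcal D_M$ and a mesh $\mathcal T\in\mathbb T$ with $h_{\mathcal T}\le h$ such that $\mathcal E>0$ and
$$\mathrm{err}\gtrsim\big(1+\min\{\gamma^{-1/2},h^{\alpha/2}\gamma^{-3/4}\}\big)\mathcal E,\qquad \mathrm{Err}\gtrsim\big(1+\min\{\gamma^{-3/4},h^{\alpha/2}\gamma^{-1}\}\big)\mathcal E.$$
If $\alpha<2-d/6$, there is $\epsilon>0$ such that, for small $\gamma$, the same bounds hold with suitable data on every uniform refinement of $\mathcal T_*$ with $r^3\le h=h_{\mathcal T}\le r^{3-\epsilon}$.

*Proof.* Let $\delta>0$ be a small constant. Replacing $h$ by $\min\{h,\delta r\}$ changes the claimed bounds only by constant factors, so assume $h\le\delta r$. If $h^s<\gamma$, both minima are at most one and the elementary case applies. We therefore assume $h^s\ge\gamma$, so that $X\le2h^s\gamma^{-1/2}$.

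*Step 1. The data.* Let $\chi_0\in C_c^\infty(\Omega)$ equal one on $2B$. For a small constant $\delta_1$, put
$$\mu=\delta_1\min\{\gamma,r,h^\alpha\},\qquad\bar p=\chi_0\,(-\beta+\mu x_d/r),\qquad\ell_0\equiv h.$$

Let $B_\pm$ be the balls of radius $r$ centered at $(0,\pm3r)$. On $B_+$ we have $u_{\mathcal T}=0$ and $0<p_{\mathcal T}+\beta<4\mu$. On $B_-$ we have $2\mu/\gamma<u_{\mathcal T}<4\mu/\gamma<b$.

Let $\mathcal F$ consist of the elements contained in $B_+$, so that $\#\mathcal F\simeq(r/h)^d$. Put
$$g=L\mu g_{\mathcal F},\qquad\phi=Sg,\qquad G=\mu^2r^d/\gamma,\qquad\sigma=\mu r^{d/2}h^{-s}.$$
We fix $\delta$ first, then a large constant $L$, and then $\delta_1$. For small $\delta_1$ we have $\|g\|_\infty\le1$. Lemma 2.2 gives

$$\|\phi\|_\infty\lesssim L\mu,\qquad\|\phi\|\lesssim L\mu r^{d/2},\qquad\|\widetilde h^sg\|\lesssim L\sigma,\qquad X^2\sigma^2\lesssim G.\tag{6.4}$$

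*Step 2. The control responds to $g$.* Let $W\subset B_+$ be the union of the balls $B(x_K,c_1h)$, $K\in\mathcal F$. Then $|W|\simeq r^d$. Put
$$v=\frac\mu\gamma(\mathbf 1_W-\mathbf 1_{-W}).$$
This function is admissible in Lemma 6.2. For small $\delta$, parts (3) and (4) of Lemma 2.2 give $(\phi,v)\ge cLG$. Also $\gamma\|v\|^2+\int(p_{\mathcal T}+\beta)_+v\lesssim G$.

Since $v$ has mean zero,
$$|\mathcal Iv(x)|\lesssim\frac\mu\gamma\,r^\alpha(1+|x|/r)^{\alpha-d-1}.$$
Because $2\alpha<d+2$, (2.1) yields $\|Sv\|^2\lesssim(\mu/\gamma)^2r^{d+2\alpha}=G$.

Fix $L$ so that the first three terms on the right of (6.3) add up to at least $2G$. Choose $H$ so small that

$$\eta_*\le\delta_2\sigma,\tag{6.5}$$

where $\delta_2$ is a small constant. Then (6.2)–(6.4) and (4.6) imply

$$\mathcal E\lesssim\sigma,\qquad D\lesssim G,\qquad(\phi,e)\ge G.\tag{6.6}$$

In particular $\|e\|\gtrsim\mu r^{d/2}/\gamma=\sigma h^s/\gamma$. Thus $\mathcal E>0$ and $\mathrm{Err}\gtrsim h^s\gamma^{-1}\mathcal E$.

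*Step 3. A majorant on the scale $r$.* Choose a smooth cutoff $0\le\chi\le1$ that equals one on $B_+$, is supported in the concentric ball of radius $2r$, and satisfies $\|\chi\|_V^2\lesssim r^{d-\alpha}$. Put
$$Z=(1-\chi)\phi+\|\phi\|_\infty\chi.$$

We use the cutoff identity behind the Caccioppoli inequality (see [3]):
$$\|(1-\chi)\phi\|_V^2=\langle\phi,(1-\chi)^2\phi\rangle_V+\frac{C(d,\alpha)}2\iint\frac{\phi(x)\phi(\tilde x)(\chi(x)-\chi(\tilde x))^2}{|x-\tilde x|^{d+\alpha}}\,dx\,d\tilde x,$$
where $C(d,\alpha)>0$ is the normalizing constant of $A$. The first term on the right equals $(g,(1-\chi)^2\phi)=0$. The second is at most $\|\phi\|_\infty^2\|\chi\|_V^2$. Hence

$$\|Z\|_V\lesssim\mu r^{d/2-s}.\tag{6.7}$$

*Step 4. The state error.* On $\operatorname{supp}\chi$ we have $u_{\mathcal T}=0$ and $p_{\mathcal T}\le0$. At points of this set where $e<0$, we must have $p>\beta$, and so $(p_{\mathcal T}-p)e\ge\beta|e|$. The negative part of $e$ therefore satisfies
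$$\beta\int_{\operatorname{supp}\chi}e_-\le D\lesssim G.$$

Since $Z-\phi=\chi(\|\phi\|_\infty-\phi)$ lies between $0$ and $C\mu$, (6.6) gives
$$\langle Z,y\rangle_V=(Z,e)\ge G-C\mu G\ge G/2$$
for small $\delta_1$. With (6.7) and $y_{\mathcal T}=0$,
$$\mathrm{err}\ge\|y\|_V\gtrsim\frac{\mu r^{d/2+s}}\gamma=\sigma h^s\gamma^{-3/4}\gtrsim h^s\gamma^{-3/4}\mathcal E.$$
If this factor is below one, the same example still has $\mathrm{err}\gtrsim\mathcal E$. Indeed, Lemma 2.2(1) and (6.5) give $\|\xi_p\|_V\gtrsim\sigma$, while $\xi_p=p-p_{\mathcal T}-Sy$ gives $\|\xi_p\|_V\lesssim\mathrm{err}$.

*Step 5. Uniform meshes.* For $H=h$, condition (6.5) reads $h^2\le\delta_2\mu r^{d/2}$. For small $\gamma$, it follows from $h\le r^{3-\epsilon}$ provided that
$$2(3-\epsilon)>\max\{2\alpha,1\}+d/2,\qquad(3-\epsilon)(2-\alpha)>d/2.$$
Both inequalities hold for small $\epsilon$ if $\alpha<2-d/6$. ∎

**Remark 6.1.** Reweighting the residuals does not remove the loss. Keep $y_d$ from the example of Steps 1–4, set $f=0$, and replace $\beta$ by a fixed $\beta'\ge\sup\|\bar p\|_\infty+M_0\|S1\|_\infty$. Then $u=u_{\mathcal T}=0$. The discrete state, the discrete adjoint state and both residuals are unchanged, but now $\mathrm{err}=\|\xi_p\|_V\lesssim\mathcal E$.

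Consider any estimator that depends only on these four objects, the mesh and $\gamma$. If it is reliable and efficient for both sparsity weights, the product of its two constants is at least $c\min\{\gamma^{-1/2},h^{\alpha/2}\gamma^{-3/4}\}$.

### 6.3. Sharpness of the cube root

**Lemma 6.3.** Let $h^{2\alpha}\le\gamma$ and $\ell_0\equiv h$. Let $\mathcal F$ be a set of $n\ge1$ elements in $B$ on which $b/4\le u_{\mathcal T}\le3b/4$. There are constants $L,\varepsilon_1>0$ such that, for $0<\varepsilon\le\varepsilon_1\min\{1,h^\alpha/\gamma\}$, $g=L\varepsilon\gamma g_{\mathcal F}$ and sufficiently small $H$,
$$\mathcal E\lesssim\varepsilon\gamma h^{-s}(nh^d)^{1/2},\qquad\|y\|_V\gtrsim\varepsilon h^s(nh^d)^{1/2}.$$

*Proof.* The bound on $\varepsilon$ ensures that $\|g\|_\infty\le1$ and that $v=\varepsilon h^\alpha g_{\mathcal F}$ satisfies $|v|\le b/4$. By Lemma 2.2,
$$(Sg,v)\gtrsim L\varepsilon^2\gamma nh^d,\qquad Q(v)\lesssim\varepsilon^2(\gamma+h^{2\alpha})nh^d\lesssim\varepsilon^2\gamma nh^d.$$
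The integral in (6.3) vanishes. For large $L$ and small $H$ we obtain
$$\langle Sg,y\rangle_V=(Sg,e)\gtrsim\varepsilon^2\gamma nh^d.$$
By (6.2), both $\mathcal E$ and $\|Sg\|_V$ are at most $C\varepsilon\gamma h^{-s}(nh^d)^{1/2}$. The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 6.2.** For every small $\gamma$ there are data in $\mathcal D_M$ and a mesh with $h_{\mathcal T}\le r$ such that $\mathcal E\lesssim\gamma^{3/4}$ and $\mathrm{err}\gtrsim\gamma^{1/4}$. Hence the exponent $1/3$ in (4.9) cannot be increased.

*Proof.* Take $\bar p=-(\beta+\gamma b/2)\chi_0$, so that $u_{\mathcal T}=b/2$ on $B$. Apply Lemma 6.3 with $h=r$, $\varepsilon=\varepsilon_1$ and all elements contained in $B$. Then $nh^d\simeq1$ and $h^s=\gamma^{1/4}$. ∎

### 6.4. Sharpness under transversality

**Theorem 6.3.** There is a constant $\Gamma$ such that, for every $\gamma\in(0,1]$, some data in $\mathcal D_M$ and some mesh have the following properties. Both $p$ and $p_{\mathcal T}$ are $\Gamma$-transversal, $\mathcal E>0$, and
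$$\mathrm{err}\gtrsim K_\alpha(\gamma)\,\mathcal E.$$
The mesh size tends to zero with $\gamma$, so no fineness condition independent of $\gamma$ improves Theorem 4.2.

*Proof.* For $\alpha>1$ the elementary case suffices. Let $\alpha\le1$.

*Step 1. The profile.* Choose $\bar p$ equal to $-\beta+x_d$ on $2B$, with $\nabla\bar p\ne0$ on $\{|\bar p|=\beta\}$. For small $R_0$, a suitable monotone function of the signed distance to a smooth closed surface with a flat part has these properties. On $B$ we have $u_{\mathcal T}=-x_d/\gamma$ for $-\gamma b\le x_d\le0$.

*Step 2. The case $\alpha<1$.* Take $h=\min\{\delta\gamma,r\}$ with $\delta$ small. Some element of $B$ then lies in the slab $-3\gamma b/4\le x_d\le-\gamma b/4$. Lemma 6.3 with $n=1$ and any small $\varepsilon$ gives
$$\mathrm{err}\gtrsim\frac{h^\alpha}\gamma\,\mathcal E\simeq\min\{\gamma^{\alpha-1},\gamma^{-1/2}\}\,\mathcal E.$$

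*Step 3. The case $\alpha=1$.* Put $\mathsf j=|\log\gamma|$, $h=\gamma^{1/2}$ and $\ell_0=\min\{h,(\gamma+|x_d|)/4\}$. Define
$$\Sigma=\{|x'|<R_0/4,\ \gamma<x_d<\gamma^{1/2}\},\qquad W=\{|x'|<R_0/4,\ -\gamma b/2<x_d<0\}.$$
Let $\mathcal F$ consist of the elements that meet $\Sigma$. They lie in $B\cap\{\gamma/2<x_d<2\gamma^{1/2}\}$, and $h_K\simeq x_d$ on each of them. Comparison with integrals gives
$$\sum_{K\in\mathcal F}h_K^{d-1}\lesssim\mathsf j,\qquad\sum_{K\in\mathcal F}h_K^{d+1}\lesssim\gamma.$$

For small $\varepsilon$, set
$$g=-\frac{L\varepsilon}{\mathsf j}\sum_{K\in\mathcal F}g_K,\qquad v=\frac\varepsilon\gamma\mathbf 1_W.$$
Then $\|\widetilde h^sg\|\lesssim L\varepsilon\,\mathsf j^{-1/2}$. For $x\in W$, all terms of $\mathcal Ig(x)$ are positive by (2.3), and
$$\mathcal Ig(x)\gtrsim\frac{L\varepsilon}{\mathsf j}\int_\Sigma\frac{\zeta_d\,d\zeta}{|x-\zeta|^{d+1}}\gtrsim\frac{L\varepsilon}{\mathsf j}\int_\gamma^{\gamma^{1/2}}\frac{d\zeta_d}{\zeta_d}\simeq L\varepsilon.$$
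Outside $\Omega$ we have $|\mathcal Ig|\lesssim L\varepsilon\gamma$. By (2.1), $(Sg,v)\gtrsim L\varepsilon^2$.

The potential $\mathcal I$ of a bounded flat disc has only a logarithmic singularity. Minkowski's inequality and (2.1) therefore give $\|Sv\|\lesssim\varepsilon$, so $Q(v)\lesssim\varepsilon^2$. For large $L$ and small $H$, Lemma 6.2 yields $\langle Sg,y\rangle_V\gtrsim\varepsilon^2$. By (6.2),
$$\mathcal E\lesssim\varepsilon\,\mathsf j^{-1/2},\qquad\|y\|_V\gtrsim\varepsilon\,\mathsf j^{1/2}.$$

*Step 4. Transversality.* Fix $\gamma$ and let $\varepsilon\to0$, with $H\to0$ as fast as the previous steps require. Then $p_{\mathcal T}\to\bar p$ uniformly and $\mathcal E\to0$. By (4.8), the bounded function $e$ tends to zero in every $L^\nu$ with $\nu<\infty$. Thus $y=Se\to0$ uniformly by (2.1), and
$$p-\bar p=S(y-P\rho-g)\to0\quad\text{uniformly}.$$
Once both $p$ and $p_{\mathcal T}$ are within $\gamma$ of $\bar p$, they are transversal with twice the constant of $\bar p$. ∎

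## 7. Conclusion

For bounded data, the reliability constant of the weighted residual estimator is now determined up to factors independent of $h$ and $\gamma$. The fineness condition of [17] can be relaxed to $h^{\alpha/2}\lesssim\gamma^{3/4}$ for the state and adjoint state, and to $h^{\alpha/2}\lesssim\gamma$ for the full error. Neither condition can be relaxed further. Under transversality, the first condition can be dropped exactly when $\alpha>1$.

These are worst-case statements. The data in the examples depend on $\gamma$ and on the mesh, and a single fixed pair of smooth data may have a smaller constant.
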